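\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\col}{col}

\title{\LARGE \bf
Integral control of port-Hamiltonian systems with separable convex energy:
a short stability proof without Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Ferguson, Donaire and Middleton on integral action for non-passive outputs of port-Hamiltonian systems. For a plant with a separable, strongly convex Hamiltonian and damped actuated states, and under rank and constancy conditions on the system matrices, the theorem asserts global asymptotic stability in the presence of constant matched, unmatched or combined disturbances. We treat the three cases by one argument. The closed loop is written as three disturbance-free equations, from which the energy balance is immediate, and convergence follows by using each equation once. No second derivative is taken. As a result, strong convexity can be weakened to strict convexity whenever the equilibrium exists.
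\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A port-Hamiltonian (pH) model displays how a system stores, exchanges and dissipates energy, so that its Hamiltonian is a natural Lyapunov function \cite{Schaft2014}. A constant disturbance generally moves the equilibrium away from the minimum of the Hamiltonian. A standard remedy in the analysis is to subtract from the Hamiltonian its tangent plane at the new equilibrium \cite{Alonso2001,Jayawardhana2007}; see also \cite{Maschke2000}. For state-dependent system matrices, this shifted energy decreases only under further conditions \cite{Monshizadeh2017}.

Integral action is used to return the variables of interest to their set-point. This is straightforward for passive outputs \cite{Ortega2004}. For non-passive outputs, the designs of \cite{Donaire2009,Ortega2012} require a change of coordinates which may be only implicitly defined. Building on \cite{Ferguson2015}, Ferguson, Donaire and Middleton \cite{FDM} gave an explicit controller instead. For separable, strongly convex Hamiltonians, and under conditions on the system matrices, they proved global asymptotic stability for matched, unmatched and combined disturbances \cite[Propositions 1--3]{FDM}. Their proof contains two substantial calculations. The first bounds the derivative of the shifted energy, separately for each type of disturbance. The second identifies the limit set by differentiating a gradient along solutions and inverting Hessians.

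Later work on variants of the controller shortened the first calculation. A matched disturbance is absorbed into the energy in \cite{Ferguson2017a,Ferguson2018}, and an unmatched one in \cite{Ferguson2017b}. These papers admit more general Hamiltonians, but their general results on asymptotic stability assume detectability. That is the property which the second calculation establishes, so they do not replace the proof in \cite{FDM}.

This note proves all three propositions of \cite{FDM}, detectability included, with neither calculation. We keep the Lyapunov function and the use of LaSalle's principle from \cite{FDM}, and borrow the absorption of disturbances from the later papers. Two observations are added. First, the three sets of conditions on the system matrices serve a single purpose, which is to make two particular vectors independent of the state. Second, once dissipation stops, the argument of the controller energy is frozen, and injectivity of the gradient then freezes the plant. The resulting argument needs only first derivatives and strict convexity, provided that the equilibrium exists.

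Section \ref{sec:basic} recalls, with proofs, the standard facts that are used. Section \ref{sec:IA} contains the stability proof, which is compared with the earlier arguments in Section \ref{sec:comp}. Two examples concerning the assumptions appear in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes.

\section{Basic results on convex energy functions}\label{sec:basic}

\subsection{Gradients and shifted energy}\label{sec:convex}

Let $\cS:\RR^n\to\RR$ be continuously differentiable and strictly convex. The solutions of $\nabla\cS(w)=g$ are the minimisers of $\cS(w)-g^\top w$. There is at most one, so $\nabla\cS$ is injective. If $\cS$ is strongly convex, a minimiser exists for every $g$, so $\nabla\cS$ is also surjective.

The shifted energy about a point $\bar w$ is
\begin{equation}\label{eq:W}
\cW(w)=\cS(w)-\cS(\bar w)-(w-\bar w)^\top\nabla\cS(\bar w).
\end{equation}
It is convex, zero at $\bar w$ and positive elsewhere. Its gradient $\nabla\cS(w)-\nabla\cS(\bar w)$ vanishes only at $\bar w$.

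\subsection{The invariance principle}

We use LaSalle's principle \cite{LaSalle1960} in the following form. The usual proof is included to make clear that uniqueness of solutions is not required.

\begin{lemma}\label{lem:LaSalle}
Let $f:\RR^n\to\RR^n$ be continuous and let $\cW$ be given by \eqref{eq:W}. Suppose that $\cW$ is non-increasing along the solutions of $\dot w=f(w)$, and that any solution on $[0,\infty)$ along which $\cW$ is constant is identically $\bar w$. Then $\bar w$ is a globally asymptotically stable equilibrium.
\end{lemma}

\begin{IEEEproof}
For $r>0$, let $\delta_r>0$ be the minimum of $\cW$ on the sphere $|w-\bar w|=r$. By convexity, $\cW(w)\geq\delta_r|w-\bar w|/r$ on and outside this sphere. Thus all solutions are bounded and extend to $[0,\infty)$, and those starting in $\{\cW<\delta_r\}$ stay within distance $r$ of $\bar w$. So $\bar w$ is a stable equilibrium.

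Along a given solution, $\cW$ decreases to a limit $\ell$. The translates $w(k+\cdot)$, $k\in\mathbb{N}$, and their derivatives are uniformly bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on compact intervals. The limit satisfies the integral form of $\dot w=f(w)$, and $\cW\equiv\ell$ along it. Hence $\ell=0$, and $w(t)\to\bar w$.
\end{IEEEproof}

\section{Stability of integral action on non-passive outputs}\label{sec:IA}

\subsection{Problem formulation}

The plant studied in \cite{FDM} is
\begin{equation}\label{eq:plant}
\begin{split}
\dot x_1&=(J_1-R_1)\nabla_{x_1}\cH+J_{12}\nabla_{x_2}\cH+u-d_1\\
\dot x_2&=-J_{12}^\top\nabla_{x_1}\cH+(J_2-R_2)\nabla_{x_2}\cH-d_2,
\end{split}
\end{equation}
with $x_1,u\in\RR^m$, $x_2\in\RR^p$ and $p\leq m$. The constant vectors $d_1$ and $d_2$ are the matched and unmatched disturbances. The matrices may depend continuously on $x=\col(x_1,x_2)$. At every $x$, $J_1$ and $J_2$ are skew-symmetric, $R_1=R_1^\top>0$ and $R_2=R_2^\top\geq0$. We write $A=J_1-R_1$, which is invertible because its symmetric part is negative definite.

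The controller of \cite{FDM} has state $\zeta\in\RR^p$ and reads
\begin{equation}\label{eq:ctrl}
\begin{split}
u&=AE\,\nabla\cH_c(z),\qquad z\triangleq E^\top x_1-\zeta,\\
\dot\zeta&=E^\top J_{12}\nabla_{x_2}\cH,
\end{split}
\end{equation}
where $E\in\RR^{m\times p}$ is constant and $\cH_c:\RR^p\to\RR$. Its task is to bring $x_2$ to the set-point $x_2^*$ without knowledge of the disturbances.

We work under three assumptions. Section \ref{sec:cases} checks that they hold in every case considered in \cite{FDM}.

\begin{assumption}\label{as:convex}
$\cH(x)=\cH_1(x_1)+\cH_2(x_2)$. The functions $\cH_1$, $\cH_2$ and $\cH_c$ are continuously differentiable and strictly convex, and $\nabla\cH_2(x_2^*)=0$.
\end{assumption}

\begin{assumption}\label{as:const}
$J_{12}^\top E$ is invertible at every $x$, and the vectors
\begin{equation}\label{eq:bc}
b=A^{-1}d_1,\qquad c=(J_{12}^\top E)^{-1}(J_{12}^\top b+d_2)
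\end{equation}
do not depend on $x$.
\end{assumption}

\begin{assumption}\label{as:exist}
There are points $\bar x_1$ and $\bar z$ at which $\nabla\cH_1(\bar x_1)=b-Ec$ and $\nabla\cH_c(\bar z)=c$.
\end{assumption}

\subsection{Stability of the closed loop}

\begin{proposition}\label{prop:main}
Let Assumptions \ref{as:convex}--\ref{as:exist} hold and put $\bar\zeta=E^\top\bar x_1-\bar z$. Then $(\bar x_1,x_2^*,\bar\zeta)$ is a globally asymptotically stable equilibrium of the closed loop \eqref{eq:plant}, \eqref{eq:ctrl}.
\end{proposition}

\begin{IEEEproof}
We use the state $w=\col(x_1,x_2,z)$, an invertible linear function of $(x_1,x_2,\zeta)$. Let $\cW$ be the shifted energy \eqref{eq:W} of $\cS=\cH_1(x_1)+\cH_2(x_2)+\cH_c(z)$ about $\bar w=\col(\bar x_1,x_2^*,\bar z)$. Then $\nabla\cW=\col(e_1,e_2,e_3)$, where
\begin{equation*}
e_1=\nabla\cH_1-(b-Ec),\quad e_2=\nabla\cH_2,\quad e_3=\nabla\cH_c-c.
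\end{equation*}
Put $v=e_1+Ee_3=\nabla\cH_1+E\nabla\cH_c-b$. By \eqref{eq:bc}, $d_1=Ab$ and $d_2=-J_{12}^\top(b-Ec)$ at every $x$. The closed loop is therefore
\begin{subequations}\label{eq:cl}
\begin{align}
\dot x_1&=Av+J_{12}e_2,\label{eq:cl1}\\
\dot x_2&=-J_{12}^\top e_1+(J_2-R_2)e_2,\label{eq:cl2}\\
\dot z&=E^\top Av.\label{eq:cl3}
\end{align}
\end{subequations}
Multiply these equations by $e_1^\top$, $e_2^\top$ and $e_3^\top$ and add. The terms in $J_{12}$ cancel, leaving
\begin{equation}\label{eq:balance}
\dot\cW=-v^\top R_1v-e_2^\top R_2e_2\leq0.
\end{equation}

Now take a solution along which $\cW$ is constant. Since $R_1>0$, we have $v\equiv0$, that is, $e_1\equiv-Ee_3$.
\begin{enumerate}
\item By \eqref{eq:cl3}, $z$ is constant, and hence so are $e_3$ and $e_1$. As $\nabla\cH_1$ is injective, $x_1$ is constant.
\item Then \eqref{eq:cl1} gives $E^\top J_{12}e_2=0$, so $e_2=0$. As $\nabla\cH_2$ is injective, $x_2\equiv x_2^*$.
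\item Then \eqref{eq:cl2} gives $J_{12}^\top Ee_3=0$, so $e_3=0$ and $e_1=0$.
\end{enumerate}
Thus $\nabla\cW=0$ along the solution, so $w\equiv\bar w$, and Lemma \ref{lem:LaSalle} applies.
\end{IEEEproof}

\subsection{Matched and unmatched disturbances}\label{sec:cases}

Cases (i), (ii) and (iii) below are Propositions 1, 2 and 3 of \cite{FDM}. There, the equilibrium is specified through the gradient of $\cH_{cl}(x_1,x_2,\zeta)=\cH(x)+\cH_c(E^\top x_1-\zeta)$.

\begin{proposition}\label{prop:FDM}
Let $\cH$ be smooth and strongly convex, with minimiser $(x_1^*,x_2^*)$ and $\nabla_{x_1x_2}\cH=0$. Let $\cH_c$ be strictly convex and differentiable, with $\nabla\cH_c:\RR^p\to\RR^p$ invertible. Suppose that $J_{12}^\top E$ is invertible at every $x$ and that one of the following holds:
\begin{enumerate}
\item[(i)] $d_2=0$, and $J_1$, $R_1$ and $(J_{12}^\top E)^{-1}J_{12}^\top$ are constant;
\item[(ii)] $d_1=0$, and $J_{12}$ is constant;
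\item[(iii)] $J_1$, $R_1$ and $J_{12}$ are constant.
\end{enumerate}
Then, with $b$ and $c$ as in \eqref{eq:bc}, exactly one point satisfies
\begin{equation}\label{eq:grad}
\nabla\cH_{cl}=\col(b,0,-c).
\end{equation}
This point has $x_2=x_2^*$ and is a globally asymptotically stable equilibrium of \eqref{eq:plant}, \eqref{eq:ctrl}.
\end{proposition}

\begin{IEEEproof}
Since its mixed derivatives vanish, $\cH$ is a sum of strongly convex functions $\cH_1(x_1)$ and $\cH_2(x_2)$. A differentiable convex function on $\RR^p$ has a continuous gradient \cite[Corollary 25.5.1]{Rockafellar1970}, so Assumption \ref{as:convex} holds. In each of (i)--(iii), Assumption \ref{as:const} is read off from \eqref{eq:bc}. Assumption \ref{as:exist} holds because $\nabla\cH_1$ and $\nabla\cH_c$ are surjective. Finally, $\nabla\cH_{cl}=\col(b+v,\,e_2,\,-c-e_3)$, so \eqref{eq:grad} says that $e_1$, $e_2$ and $e_3$ vanish. This happens exactly at the equilibrium of Proposition \ref{prop:main}.
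\end{IEEEproof}

\begin{remark}
In the three cases, \eqref{eq:grad} reduces to equations (16), (32) and (36) of \cite{FDM}.\footnote{Numbering in \cite{FDM} refers to the arXiv version.} All of these contain $(J_{12}^\top E)^{-1}$, so the invertibility of $J_{12}^\top E$ is not an added hypothesis. Assumptions 6, 8 and 9 of \cite{FDM}, which postulate a unique $\bar x_1$, are not needed in Proposition \ref{prop:FDM}, since strong convexity implies them.
\end{remark}

\begin{remark}
Formula \eqref{eq:bc} explains the three cases. Let $J_{12}^\top E$ be invertible. With $d_2=0$, the vectors $b$ and $c$ are constant for every $d_1$ precisely under condition (i). They are constant for every pair $(d_1,d_2)$ precisely under (iii). With $d_1=0$, they are constant for every $d_2$ precisely when $J_{12}^\top E$ is constant, which is weaker than (ii) if $p<m$.
\end{remark}

\section{Relation to the earlier arguments}\label{sec:comp}

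In \cite{FDM}, the disturbance is eliminated using the system matrices evaluated at the equilibrium. The derivative of $\cW$ then becomes a quadratic form in both the current and the equilibrium gradients. Its cross terms are cancelled in (19a)--(19g) of that paper for a matched disturbance and again in (34) for an unmatched one, and the reader is asked to combine the two for the third case. Expressing $d_1$ and $d_2$ through the matrices at the current state means that these cross terms never arise. This device is used for a matched disturbance in \cite[eq.~(27)]{Ferguson2017a} and for an unmatched one in \cite[Section V-B]{Ferguson2017b}. The vectors \eqref{eq:bc} carry it out for both disturbances and rectangular $E$ at once.

To find the limit set, \cite[eqs.~(22)--(28)]{FDM} differentiates $\nabla_{x_1}\cH_{cl}$ in time, expands the result into six Hessian terms, cancels those containing $\cH_c$, and inverts $\nabla^2_{x_1}\cH$ and then $\nabla^2_{x_2}\cH$. Steps 1)--3) reach the same conclusions without differentiating any gradient. The reason is that the energy is a sum of functions of $x_1$, $x_2$ and $z$ separately, so each of these variables is constant exactly when its own component of $\nabla\cW$ is constant. The variable $z$ itself comes from \cite{Ferguson2015} and \cite[Section IV]{FDM}, where it exhibits the controller as a passive interconnection.

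Injectivity of the gradient is also used to finish an invariance argument in \cite[Proposition 5]{Monshizadeh2017}. That result assumes strict dissipation in every direction, which \eqref{eq:balance} does not provide.

\section{Examples}\label{sec:ex}

The first example is covered by Proposition \ref{prop:main} but not by \cite{FDM}. The second shows that separability cannot simply be omitted.

\subsection{A spring without linear stiffness}

Consider a unit mass with momentum $x_1$ and position $x_2$, attached to a cubic spring, so that $\cH=\frac12x_1^2+\frac14x_2^4$. Take $J_1=J_2=R_2=0$, $R_1=E=1$, $J_{12}=-1$ and $\cH_c=\frac12z^2$. The closed loop is
\begin{equation*}
\begin{split}
\dot x_1&=-2x_1-x_2^3+\zeta-d_1,\\
\dot x_2&=x_1-d_2,\qquad \dot\zeta=-x_2^3.
\end{split}
\end{equation*}
Here $b=-d_1$ and $c=-d_1-d_2$. By Proposition \ref{prop:main}, the point $(d_2,\,0,\,d_1+2d_2)$ is globally asymptotically stable for all $d_1$ and $d_2$, although the Hessian of $\cH$ is singular there.

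\subsection{A non-separable Hamiltonian}

Let $m=p=2$ and let $Q$ be the rotation through a right angle, so that $Q^\top=-Q$ and $Q^2=-I$. Take $J_1=R_2=0$, $R_1=J_{12}=E=I$, $J_2=Q$, $d_1=d_2=0$ and
\begin{equation*}
\cH=\tfrac12|x_1+Qx_2|^2+\tfrac12|x_2|^2,\qquad \cH_c=\tfrac12|z|^2.
\end{equation*}
Every hypothesis of Proposition \ref{prop:FDM} holds except $\nabla_{x_1x_2}\cH=0$. Where $x_1=\zeta=-Qx_2$, we have $u=0$, $\nabla_{x_1}\cH=0$ and $\nabla_{x_2}\cH=x_2$, so the closed loop reads $\dot x_1=\dot\zeta=x_2$, $\dot x_2=Qx_2$. Hence
\begin{equation*}
x_2(t)=\exp(tQ)\,x_2(0),\qquad x_1(t)=\zeta(t)=-Qx_2(t)
\end{equation*}
is a periodic solution for every $x_2(0)\neq0$, and the origin is not asymptotically stable.

\section{Conclusion}\label{sec:concl}

The three stability results of \cite{FDM} have been derived, in full, from one energy balance and three elementary deductions. The separate constancy conditions for matched and unmatched disturbances are replaced by the requirement that the two vectors \eqref{eq:bc} be constant. For a separable Hamiltonian, strict convexity and continuous first derivatives suffice, provided that the equilibrium exists. The last example shows that an extension to non-separable Hamiltonians must add a hypothesis or change the controller.

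\end{document}
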